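\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\FI}{\mathbf{I}(\bm{\lambda})}
\newcommand{\db}{\overline{\delta}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sharp Finite Sample Limits for Identifying the\\ Real Poles of MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much data is needed to identify poles in $[-1,1]$ of a discrete-time linear system with $n$ states, $p$ inputs and $m$ outputs, from $N$ trajectories of length $K$. Sun, Li and Mo showed that for unbiased estimators the cost is superpolynomial in $n/(pm)$. We find the exact exponent. Let $\kappa=n/(pm)$ if the input and output matrices are known, let $\kappa=n/p+n/m$ if they are not, and let $L=\log(1+K/\kappa)$. When $\kappa$ and $K/\kappa$ are large and $\log(pm)=o(\sqrt\kappa)$, the threshold at which the Cram\'er--Rao bound first permits a fixed accuracy for some system is $L(\log N+2L)\sim\pi^2\kappa/2$. We also prove lower bounds for arbitrary estimators, valid at every system and for adaptive inputs. With unknown input and output matrices, the exact threshold for certifying each pole to within a fraction of its distance to the others is $L(\log N+L)\sim\pi^2\kappa/2$. In particular, the most favorable single-input single-output system needs $e^{(\pi+o(1))\sqrt n}$ samples.
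\end{abstract}

\begin{IEEEkeywords}
System Identification, Sample Complexity, Fisher Information Matrix, Minimax Lower Bound, Zolotarev Numbers
\end{IEEEkeywords}

\section{Introduction}
Estimating a Linear Time-Invariant (LTI) model from input/output data is a basic task in control and signal processing. The classical theory describes estimators as the amount of data tends to infinity~\cite{ljung}. Finite sample analysis asks instead how the necessary amount of data depends on the size of the system.

For \emph{fully observed} systems, error bounds for least squares~\cite{simchowitz} are complemented by lower bounds~\cite{jedra}, and certain under-excited systems are known to need exponentially many samples~\cite{tsiamis}. For \emph{partially observed} systems, there are guarantees for the Ho--Kalman algorithm~\cite{oymak}, for the poles it produces~\cite{poles}, and for the method of moments~\cite{bakshi}. They depend on the conditioning of the observability, controllability or Hankel matrices, which can be very poor when the state dimension is large~\cite{sun,sim}. For Single-Input Single-Output (SISO) systems, M{\aa}rtensson and Hjalmarsson~\cite{martensson} found that the asymptotic variance of an estimated stable pole grows exponentially with the model order.

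Two works are closest to this one. Sun, Li and Mo~\cite{sun} consider Multiple-Input Multiple-Output (MIMO) systems with distinct poles in $[-1,1]$ and known matrices $B,C$. Their main estimate~\cite[Theorem~4]{sun} states that the Fisher Information matrix of the poles of \emph{every} such system obeys
\begin{equation}\label{eq:old}
\lambda_{\min}(\FI)\le 16Nn^2(pm)^2\db^2K^5\exp\Big[-\frac{\pi^2(\lfloor n/(pm)\rfloor-3)}{4\log(2K)}\Big],
\end{equation}
where $\db$ measures the size of $B$ and $C$. This limits unbiased estimators, and biased ones whose mean has a Jacobian bounded from below. They leave the tightening of \eqref{eq:old} open. Li, Lu, Mo and Chen~\cite{li} consider poles, possibly complex, in a fixed compact subset of the open unit disk. They obtain a hypothesis testing bound that is exponential in $\lfloor n/\min(p,m)\rfloor$, at a rate set by the hyperbolic Chebyshev constant of that subset. This constant tends to $1$ as the subset fills $(-1,1)$, so their bound does not settle the problem of~\cite{sun}.

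This paper makes the following contributions.
\begin{enumerate}
\item In the setting of~\cite{sun}, with $\kappa=n/(pm)$, we replace the leading factor $K^5\exp[-\pi^2\kappa/(4\log K)]$ of \eqref{eq:old} by $(K/\kappa)^{2}\exp[-\pi^2\kappa/(2\log(K/\kappa))]$, up to lower order terms in the exponents.
\item When $B,C$ are unknown, we prove the same bound with $\kappa=n/p+n/m$. This is $p+m$ times the parameter of~\cite{sun}, and up to twice that of~\cite{li}.
\item We prove lower bounds for arbitrary estimators and adaptive inputs, at every system.
\item We construct systems and experiments that attain the new exponents, including their constants.
\end{enumerate}

Section~\ref{sec:gram} states the inequality behind the parameter $n/p+n/m$. Section~\ref{sec:fisher} bounds the Fisher Information matrix. Section~\ref{sec:sample} treats arbitrary estimators and gives the exact thresholds, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

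\textbf{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm, $\log$ is the natural logarithm, $x_+=\max\{x,0\}$ and $\log^+x=(\log x)_+$. The length of an interval $J$ is $|J|$. For a power series $F(w)=\sum_{k\ge0}F_kw^k$ with real scalar, vector or matrix coefficients, $\|F\|_2^2=\sum_k\|F_k\|_{\rm F}^2$ defines the norm of the Hardy space $\mathcal H^2$, and $(F*u)_k=\sum_{j=0}^kF_{k-j}u_j$. We write $f\lesssim g$ if $f$ is at most an absolute constant times $g$.

\section{Analysis of Observability and Controllability Gramians}\label{sec:gram}
We study the system $\Sigma=(A,B,C)$ given by
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_k\in\R^n$, $n\ge2$, $u_k\in\R^p$ and $y_k\in\R^m$. Let $b_i^\top$ be the rows of $B$ and $c_i$ the columns of $C$. As in~\cite{sun}, put $\db=(\max_{i,j}|B_{ij}|)(\max_{i,j}|C_{ij}|)$, so that $\|c_i\|\|b_i\|\le\sqrt{pm}\,\db$.

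\begin{assumption}\label{as:1}
$A={\rm diag}(\lambda_1,\dots,\lambda_n)$ with $-1\le\lambda_1<\dots<\lambda_n\le1$, and all $b_i$ and $c_i$ are nonzero.
\end{assumption}

Every minimal system with distinct poles in $[-1,1]$ has such a realization. We denote this class by $\mathcal S$. The Markov parameters are the coefficients of
\[
H(w)=C(I-wA)^{-1}B=\sum_{i=1}^n\frac{c_ib_i^\top}{1-\lambda_iw}.
\]
The hyperbolic Chebyshev constant of a compact interval $J\subset(-1,1)$ of positive length is
\[
\tau(J)=\lim_{l\to\infty}\Big(\min_{z_1,\dots,z_l\in J}\ \max_{\nu\in J}\ \prod_{j=1}^l\Big|\frac{\nu-z_j}{1-z_j\nu}\Big|\Big)^{1/l}<1 .
\]
The next lemma measures how well the free response of a typical mode can be imitated by the other modes.

\begin{lemma}\label{lem:mean}
Let $\nu_1,\dots,\nu_k\in J$ be distinct, let $c_1,\dots,c_k\in\R^\mu$ be nonzero, and let $\tau(J)\le\tau<1$. Put $f_i(w)=c_i/(1-\nu_iw)$, and let $d_i$ be the distance in $\mathcal H^2$ from $f_i/\|f_i\|_2$ to ${\rm span}\{f_j:j\ne i\}$. Then
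\begin{equation}
\Big(\prod_{i=1}^kd_i\Big)^{1/k}\le4k\,\tau^{k/\mu-1}.
\end{equation}
\end{lemma}

Multiplying two instances of this inequality gives the following.

\begin{corollary}\label{cor:same}
Let $d_i^{\rm o}$ and $d_i^{\rm c}$ be the distances of Lemma~\ref{lem:mean} for nonzero vectors $c_i\in\R^m$ and $b_i\in\R^p$ respectively, with the same nodes $\nu_i$. Then some index $i$ satisfies
$d_i^{\rm o}d_i^{\rm c}\le16k^2\tau^{k/m+k/p-2}$.
\end{corollary}

\begin{remark}
The known decay of Gramian eigenvalues~\cite{penzl,bt} yields one mode that is nearly unobservable and one that is nearly uncontrollable, but these may be different modes. Corollary~\ref{cor:same} yields a single mode for which the two exponents add. Using eigenvalue decay alone to bound the geometric mean loses half of the exponent. We recover that half by applying the decay estimate to the \emph{inverse} Gramian as well. This relies on the classical fact that inversion preserves displacement rank~\cite{kkm}.
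\end{remark}

\section{Analysis of Fisher Information Matrix}\label{sec:fisher}
\subsection{Problem Formulation}
The data consist of $N$ trajectories $\{(u_k^{(\ell)},y_{k+1}^{(\ell)})\}_{k=0}^{K-1}$, $\ell=1,\dots,N$.

\begin{assumption}\label{as:2}
\begin{enumerate}
\item Each trajectory starts from $x_0=0$.
\item The noise vectors are independent with law $\mathcal N(0,I_m)$.
\item Each input is chosen by a possibly randomized rule from all data collected so far, and $\sum_{k<K}\|u_k^{(\ell)}\|^2\le1$ for each $\ell$.
\end{enumerate}
\end{assumption}

This is the experiment of~\cite{sun}, except that adaptive inputs are allowed. We consider two models, each with its own effective dimension $\kappa=\gamma n$:
\[
\text{Model 1 ($B,C$ known):}\quad\gamma=\frac1{pm};\qquad\qquad
\text{Model 2 ($B,C$ unknown):}\quad\gamma=\frac1p+\frac1m.
\]
All lower bounds are expressed through
\begin{equation}\label{eq:Gamma}
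L=\log\Big(1+\frac K\kappa\Big),\qquad \Lb=(\sqrt L+7)^2,\qquad
\Gamma_s=\frac{\pi^2\kappa}{2\Lb}-s\Lb-\log(pmn^4),\quad s\in\{1,2\}.
\end{equation}

\subsection{Fisher Information Matrix}
Let $\dot H$ be the derivative of $H$ in the direction $({\rm diag}(\theta),\dot B,\dot C)$. The factors of the likelihood that come from the input rule do not depend on the system. The score in this direction is therefore $\sum_{\ell,k}(\dot H*u^{(\ell)})_k^\top v^{(\ell)}_{k+1}$, a sum of martingale differences. Hence the Fisher Information matrix of the poles is determined by
\begin{equation}\label{eq:FI}
\theta^\top\FI\theta=\min_{\dot B,\dot C}\ \mathbb E\sum_{\ell=1}^N\sum_{k<K}\|(\dot H*u^{(\ell)})_k\|^2 .
\end{equation}
In Model 1 only $\dot B=0$, $\dot C=0$ is allowed, and \eqref{eq:FI} is the matrix of~\cite{sun}. In Model 2 the minimum is unrestricted, and \eqref{eq:FI} is the usual Schur complement that eliminates nuisance parameters. Similarly, by the chain rule, the laws $P_0,P_1$ of the data under two systems satisfy
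\begin{equation}\label{eq:KL}
{\rm KL}(P_0\|P_1)=\tfrac12\,\mathbb E_0\sum_{\ell=1}^N\sum_{k<K}\|((H^{0}-H^{1})*u^{(\ell)})_k\|^2 .
\end{equation}
The following lemma removes the inputs from both expressions.

\begin{lemma}\label{lem:toep}
Let $0<r\le1$, let $F$ be analytic on a neighborhood of $|w|\le r$, and let $\sum_{k<K}\|u_k\|^2\le1$. Then
\[
\sum_{k<K}\|(F*u)_k\|^2\le r^{-2K}\max_{|w|=r}\|F(w)\|^2 .
\]
\end{lemma}
\begin{proof}
Put $U(w)=\sum_{k<K}u_kw^k$. The left side is at most $r^{-2K}\|F(r\,\cdot)U(r\,\cdot)\|_2^2$. Apply Parseval's identity and $\|U(r\,\cdot)\|_2\le1$.
\end{proof}

\begin{theorem}\label{thm:fisher}
In either model, suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold and that $\Gamma_2>0$. Then
\begin{equation}\label{eq:new}
\lambda_{\min}(\FI)\le N\db^2e^{-\Gamma_2}=N\db^2\,pmn^4\exp\Big[2\Lb-\frac{\pi^2\kappa}{2\Lb}\Big].
\end{equation}
\end{theorem}

By the Cram\'er--Rao bound~\cite{kay}, every regular unbiased estimator of the poles then has
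$\lambda_{\max}({\rm Cov}[\widehat{\bm\lambda}])\ge e^{\Gamma_2}/(N\db^2)$.

\begin{remark}
As $K/\kappa\to\infty$ we have $\Lb\sim\log(K/\kappa)$. Compared with \eqref{eq:old}, the constant $\pi^2/4$ is doubled, $\log K$ becomes $\log(K/\kappa)$, and the power $5$ becomes $2$. In Model 2, $\kappa$ is also multiplied by $p+m$. For example, if $p=m=\sqrt n$, then \eqref{eq:old} shows no decay, while \eqref{eq:new} applies with $\kappa=2\sqrt n$. We have not optimized the constant $7$ in \eqref{eq:Gamma}, and the gain concerns large $\kappa$.
\end{remark}

\section{Analysis of Sample Complexity}\label{sec:sample}
\subsection{Arbitrary Estimators}
We measure the error in each pole against its distance to the others. Put $g_i=\min_{j\ne i}|\lambda_i-\lambda_j|$. Call a vector $\widehat{\bm\lambda}$ \emph{$\epsilon$-accurate} for $\Sigma$ if $|\widehat\lambda_i-\lambda_i|\le\epsilon g_i$ for all $i$.

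\begin{theorem}\label{thm:minimax}
In either model, let $\Sigma\in\mathcal S$ and $0<\epsilon<1/6$. Suppose that $\Gamma_1>0$ and
\begin{equation}\label{eq:few}
N\db^2\epsilon^2<e^{\Gamma_1}.
\end{equation}
Then there are $\Sigma_0,\Sigma_1\in\mathcal S$ with the following properties.
\begin{enumerate}
\item Their $i$-th poles lie within $3\epsilon g_i$ of $\lambda_i$ for every $i$. In Model 1 both have the same $B,C$ as $\Sigma$. In Model 2, $\Sigma_0=\Sigma$.
\item No vector is $\epsilon$-accurate for both.
\item For every experiment satisfying Assumption~\ref{as:2}, the two laws of the data are at total variation distance less than $1/2$.
\end{enumerate}
Consequently, every estimator fails to be $\epsilon$-accurate with probability greater than $1/4$ for one of the two systems.
\end{theorem}

In Model 2 this is a statement about $\Sigma$ itself. Consider procedures that run an experiment and then either return a vector or abstain. We say that a procedure \emph{certifies} $\Sigma$ if
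\begin{itemize}
\item under $\Sigma$, it returns an $\epsilon$-accurate vector with probability at least $3/4$, and
\item under every $\Sigma'\in\mathcal S$, it returns a vector that is not $\epsilon$-accurate for $\Sigma'$ with probability at most $1/4$.
\end{itemize}
The second requirement rules out guessing. It involves no bound on the matrices $B,C$ of $\Sigma'$. Under the hypotheses of Theorem~\ref{thm:minimax}, no procedure certifies $\Sigma$, even one designed for it. Indeed, the event that the output is $\epsilon$-accurate for $\Sigma$ would have probability at least $3/4$ under $\Sigma_0$ and at most $1/4$ under $\Sigma_1$.

The same proofs apply to a fixed interval of stable poles, which is the real case of the setting of~\cite{li}.

\begin{corollary}\label{cor:stable}
In Model 2, fix $0<\rho<1$ and $\tau([-\rho,\rho])<\tau<1$. There is $c_0>0$, depending only on $\rho$ and $\tau$, such that the following holds for all $K$, all $0<\epsilon<1/6$, and all $\Sigma\in\mathcal S$ with $n\ge3$ and poles in $[-\rho,\rho]$. If $\lambda_{\min}(\FI)\ge\epsilon^{-2}$, or if $\Sigma$ can be certified, then
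\[
N\db^2\epsilon^2\ge\frac{c_0}{pmn^4}\,\tau^{-2(n/p+n/m)} .
\]
\end{corollary}

\subsection{Exact Thresholds}
We consider two goals, indexed by the parameter $s$ of \eqref{eq:Gamma}:
\begin{itemize}
\item $s=2$ (either model): to have $\lambda_{\min}(\FI)\ge\epsilon^{-2}$, so that the Cram\'er--Rao bound permits accuracy $\epsilon$;
\item $s=1$ (Model 2): to certify the system.
\end{itemize}

\begin{theorem}\label{thm:sharp}
Fix a model and a goal. Consider a sequence of parameters $(n,p,m,N,K,\epsilon)$ with $0<\epsilon<1/6$ and
\begin{equation}\label{eq:regime}
\kappa\to\infty,\qquad K/\kappa\to\infty,\qquad\log(pm/\epsilon)=o(\sqrt\kappa).
\end{equation}
\begin{enumerate}[(a)]
\item If $\limsup L(\log N+sL)/\kappa<\pi^2/2$, then eventually the goal is met for no system in $\mathcal S$ with $\db\le1$, whatever the experiment.
\item If $\liminf L(\log N+sL)/\kappa>\pi^2/2$, then eventually the goal is met for an explicit system in $\mathcal S$ with $\db=1$, with deterministic inputs.
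\end{enumerate}
\end{theorem}

We now revisit the two extreme cases discussed in~\cite{sun}, taking $\db\le1$ and $\log(pm/\epsilon)=o(\sqrt\kappa)$.
\begin{enumerate}[(I).]
\item \textbf{Many short trajectories.} Suppose that $K/\kappa$ is bounded, as it is for $K=\lceil n/m\rceil+1$ with $p,m$ fixed. By Theorems~\ref{thm:fisher} and~\ref{thm:minimax}, either goal requires $N\ge e^{c\kappa}$ for some $c>0$. The exponent in~\cite{sun} has order $\kappa/\log\kappa$. If instead $K=\lceil\kappa^{1+\alpha}\rceil$ with fixed $\alpha>0$, the least sufficient $N$ satisfies $\log N\sim\pi^2\kappa/(2\alpha\log\kappa)$.
\item \textbf{One trajectory.} For $N=1$, the least sufficient length is
\begin{equation}\label{eq:single}
K=\exp\Big[(\pi+o(1))\sqrt{\kappa/(2s)}\Big].
\end{equation}
For $s=2$, the base $2.02$ in the lower bound $2.02^{\sqrt\kappa}$ of~\cite{sun} is thus replaced by the exact base $e^{\pi/2}\approx4.81$. For $s=1$ the base is $e^{\pi/\sqrt2}\approx9.22$. A SISO system has $\kappa=2n$ in Model 2, so certification takes $K=e^{(\pi+o(1))\sqrt n}$.
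\end{enumerate}

\begin{remark}
It is suggested in~\cite{sun} that one long trajectory may be preferable to many short ones. At the level of exponents, one trajectory is optimal. Either goal requires $\log N\ge\Gamma_s$, and hence $\pi^2\kappa/2\le s(\log N+\Lb+o(\sqrt\kappa))^2$. So the total number $NK$ of samples is never below the right side of \eqref{eq:single}.
\end{remark}

\begin{remark}
Part (b) uses a favorable system and an experiment tailored to it. It shows that no lower bound valid for all systems can have a better exponent. It does not provide an algorithm for a general unknown system, and other systems can be much harder.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have found the exact exponent in the limit of Sun, Li and Mo on identifying real poles. The effective dimension is $n/(pm)$ when $B,C$ are known and $n/p+n/m$ when they are not. The obstruction persists for arbitrary estimators and adaptive inputs. We have not determined the sharp constant for bounded $K/\kappa$, nor whether Theorem~\ref{thm:minimax} is tight in Model 1.

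\section{Appendix}
\subsection{Preliminaries}
\begin{lemma}[Zolotarev; see {\cite[Section~3]{bt}}]\label{lem:zol}
Let $0<a<b$ and $l\ge1$. Put
\[
Z_l=\min_{p_1,\dots,p_l\in[a,b]}\ \max_{x\in[a,b]}\ \prod_{j=1}^l\Big|\frac{x-p_j}{x+p_j}\Big|^2 ,
\]
which equals the Zolotarev number of $[-b,-a]$ and $[a,b]$. Then $Z_l\le4\tau_0^{2l}$, where
$\tau_0=\lim_lZ_l^{1/(2l)}=\exp[-\pi^2/(2\mathfrak m(a/b))]$. Here $\mathfrak m$ is the Gr\"otzsch ring function, which is continuous and satisfies $\mathfrak m(x)\le\log(4/x)$.
\end{lemma}

The substitution $x=(1+\nu)/(1-\nu)$ turns these products into those defining $\tau(J)$. For $J=[\nu_-,\nu_+]$ we therefore have $\tau(J)=\tau_0$, and
\begin{equation}\label{eq:tau}
\tau(J)\le\exp\Big[-\frac{\pi^2}{2\log(4b/a)}\Big],\qquad\frac ba=\frac{(1+\nu_+)(1-\nu_-)}{(1+\nu_-)(1-\nu_+)} .
\end{equation}

\begin{lemma}\label{lem:proj}
Let $\tau(J)\le\tau<1$ and $l\ge0$. On $\R^\mu$-valued $\mathcal H^2$ there is an orthogonal projection $\Pi_l$ of rank $\mu l$ such that $\|f-\Pi_lf\|_2\le2\tau^l\|f\|_2$ for all $f(w)=c/(1-\nu w)$ with $c\in\R^\mu$ and $\nu\in J$.
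\end{lemma}
\begin{proof}
Take $\Pi_0=0$. For $l\ge1$, Lemma~\ref{lem:zol} gives a Blaschke product $\mathcal B$ of degree $l$ with real zeros and $|\mathcal B|\le2\tau^l$ on $J$. Let $I-\Pi_l$ be the projection onto $\mathcal B\mathcal H^2$, which has codimension $\mu l$. By the reproducing property, $f-\Pi_lf=\mathcal B(\nu)\,\mathcal Bf$, whose norm is $|\mathcal B(\nu)|\|f\|_2$.
\end{proof}

Next we cut $[-1,1]$ into \emph{windows}. Put
\[
M=\lceil\sqrt L\rceil+2\ge3,\qquad r=1-e^{-M^2},\qquad\tau=\exp\Big[-\frac{\pi^2}{2(M+3)}\Big],\qquad\chi=3\kappa e^{4-4M}.
\]
Then $(M+4)^2\le\Lb$. Since $K\le\kappa e^{(M-2)^2}$, we also have
\begin{equation}\label{eq:chi}
r^{-2K}\le\exp\big[2K/(e^{M^2}-1)\big]\le e^\chi .
\end{equation}
For $j=1,\dots,M$ and $\delta=e^{-jM}$, the two windows of level $j$ are the interval $\{\lambda\in[0,1]:\delta\le1-r\lambda\le\delta e^M\}$ and its mirror image. These $2M$ windows cover $[-1,1]$. Let $n_J$ be the number of poles in the window $J$. Each window satisfies
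\begin{equation}\label{eq:len}
r|J|\le\delta e^M,\qquad\int_J\frac{r\,d\lambda}{1-r|\lambda|}=M .
\end{equation}

Fix a window $J$, and put $\varrho=1-\delta/2$ and $\nu(\lambda)=r\lambda/\varrho$. On $J$ we have $\delta/(2\varrho)\le1-|\nu|\le\delta e^M/\varrho$, and $\nu$ does not change sign. Hence $b/a\le4e^M$ in \eqref{eq:tau} for the interval $\nu(J)$. As $\log16<3$, this gives $\tau(\nu(J))\le\tau$.

Define $\|F\|_J=\|F(r\,\cdot/\varrho)\|_2$. In this norm, Lemmas~\ref{lem:mean} and~\ref{lem:proj} and Corollary~\ref{cor:same} apply, with the above $\tau$, to functions $c/(1-\lambda w)$ with $\lambda\in J$. Moreover, for $\lambda\in J$ and $|w|=r$,
\begin{equation}\label{eq:norms}
\Big\|\frac1{1-\lambda\,\cdot}\Big\|_J\le\sqrt{2/\delta},\qquad\|F(w)\|\le\sqrt{2/\delta}\,\|F\|_J,\qquad\|(wF(w))'\|\le4\delta^{-3/2}\|F\|_J .
\end{equation}
The first bound follows from $1-\nu^2\ge\delta/2$. The other two follow from the Cauchy--Schwarz inequality, because $\sum_k\varrho^{2k}\le2/\delta$ and $\sum_k(k+1)^2\varrho^{2k}\le2(2/\delta)^3$.

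\begin{lemma}\label{lem:sum}
Let $s\in\{1,2\}$ and $a\ge0$. Suppose that every window $J$ with $\gamma n_J>6$ satisfies
\[
\tau^{-2(\gamma n_J-6)}\le pmn^4\,e^{a+\chi+4M+13}\,\delta^{-2s}.
\]
Then $a\ge\Gamma_s$.
\end{lemma}
\begin{proof}
Put $a'=a+\log(pmn^4)$. Every window of level $j$, whether or not $\gamma n_J>6$, satisfies
\[
\gamma n_J\le6+\frac{M+3}{\pi^2}\,(a'+\chi+4M+13+2sjM).
\]
Summing over the $2M$ windows and using $6\pi^2/(M+3)<10$ gives
\[
\frac{\pi^2\kappa}{2M(M+3)}-\chi\le a'+sM(M+1)+4M+23 .
\]
For $M\ge3$, the left side is at least $\pi^2\kappa/(2(M+4)^2)$ and the right side is at most $a'+s(M+4)^2$. Finally, $(M+4)^2\le\Lb$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}
\begin{proof}
The Gram matrix $W_{ij}=c_i^\top c_j/(1-\nu_i\nu_j)$ of the $f_i$ is positive definite, and $d_i^{-2}=W_{ii}(W^{-1})_{ii}$.

By Lemma~\ref{lem:proj}, for each $l$ the Gram matrix of the unit vectors $f_i/\|f_i\|_2$ is the sum of a matrix of rank at most $\mu l$ and a positive semidefinite matrix of trace at most $4k\tau^{2l}$. Its $(j+1)$-th largest eigenvalue is therefore at most $4k\tau^{2\lfloor j/\mu\rfloor}$. If $k_0$ is the remainder of $k$ modulo $\mu$, then
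\[
\sum_{j=0}^{k-1}\lfloor j/\mu\rfloor=\frac{k(k-\mu)+k_0(\mu-k_0)}{2\mu}\ge\frac{k(k-\mu)}{2\mu}.
\]
Multiplying the eigenvalue bounds gives
\begin{equation}\label{eq:det}
\frac{\det W}{\prod_iW_{ii}}\le\big(4k\tau^{k/\mu-1}\big)^k .
\end{equation}

We claim that $W^{-1}$ has the same form as $W$. Let $\Lambda={\rm diag}(\nu_i)$ and $V=W^{1/2}\Lambda W^{-1/2}$. Then
\[
I-V^\top V=W^{-1/2}(W-\Lambda W\Lambda)W^{-1/2},\qquad I-VV^\top=W^{1/2}(W^{-1}-\Lambda W^{-1}\Lambda)W^{1/2}.
\]
These two matrices have the same eigenvalues. The matrix $W-\Lambda W\Lambda=(c_i^\top c_j)$ is positive semidefinite of rank at most $\mu$, so the same is true of $W^{-1}-\Lambda W^{-1}\Lambda$. Hence $(W^{-1})_{ij}=\tilde c_i^\top\tilde c_j/(1-\nu_i\nu_j)$ for some $\tilde c_i\in\R^\mu$. These vectors are nonzero because $(W^{-1})_{ii}>0$.

Thus \eqref{eq:det} also holds for $W^{-1}$. When the two inequalities are multiplied the determinants cancel, which leaves $\prod_id_i^2\le(4k\tau^{k/\mu-1})^{2k}$.
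\end{proof}

\subsection{Proof of Theorem~\ref{thm:fisher}}
\begin{proof}
Fix a window $J$ that contains a pole. We find an admissible direction with $\|\theta\|\ge1$ and
\begin{equation}\label{eq:dir}
\max_{|w|=r}\|\dot H(w)\|\le64\sqrt{pm}\,\db\,n^2\delta^{-2}\tau^{\gamma n_J-2}.
\end{equation}

\emph{Model 1.} Apply Lemma~\ref{lem:mean} to the poles in $J$ and the vectors $c_jb_j^\top\in\R^{pm}$. We obtain $\theta$, supported on these poles and with one entry equal to $1$, such that $F(w)=\sum_j\theta_jc_jb_j^\top/(1-\lambda_jw)$ satisfies
\[
\|F\|_J\le4n\tau^{\gamma n_J-1}\sqrt{pm}\,\db\sqrt{2/\delta}.
\]
Since $\dot H(w)=w\,(wF(w))'$, the last bound in \eqref{eq:norms} gives \eqref{eq:dir}.

\emph{Model 2.} Let $S$ be any nonempty set of indices of poles in $J$, and let $i\in S$ be given by Corollary~\ref{cor:same}. Choose $\xi,\zeta\in\R^n$, supported on $S$ and with $\xi_i=\zeta_i=1$, that realize the distances $d_i^{\rm o}$ and $d_i^{\rm c}$. By \eqref{eq:norms}, for $|w|=r$ we have $\|C(I-wA)^{-1}\xi\|\le2\|c_i\|d_i^{\rm o}/\delta$, and likewise for $\zeta$. Therefore
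\begin{equation}\label{eq:rank1}
\|C(I-wA)^{-1}\xi\|\,\|\zeta^\top(I-wA)^{-1}B\|\le64\sqrt{pm}\,\db\,n^2\delta^{-2}\tau^{\gamma|S|-2}.
\end{equation}
Take $S$ to consist of all poles in $J$, and consider $(A+t\xi\zeta^\top,B,C)$. The eigenvalues of $A$ are simple, so for small $t$ this system has a diagonal realization that is smooth in $t$ and equals $\Sigma$ at $t=0$. Its poles have velocities $\theta_j=\xi_j\zeta_j$, so $\theta_i=1$. Also
\[
\dot H(w)=w\,C(I-wA)^{-1}\xi\,\zeta^\top(I-wA)^{-1}B .
\]
Thus \eqref{eq:rank1} gives \eqref{eq:dir}.

In both models, \eqref{eq:FI}, Lemma~\ref{lem:toep} and \eqref{eq:chi} now yield
\[
\lambda_{\min}(\FI)\le2^{12}N\db^2pmn^4e^\chi\delta^{-4}\tau^{2(\gamma n_J-2)} .
\]
We may assume $\lambda_{\min}(\FI)>0$. Lemma~\ref{lem:sum} applies with $s=2$ and $a=\log^+(N\db^2/\lambda_{\min}(\FI))$. It gives $a\ge\Gamma_2>0$, which is \eqref{eq:new}.
\end{proof}

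\subsection{Proof of Theorem~\ref{thm:minimax}}
\begin{proof}
We use Le Cam's two-point method~\cite{tsybakov}. Put $\eta=3\epsilon<1/2$, and fix a window $J$ with $\gamma n_J>6$. Since $\gamma\le2$, we have $n_J\ge4$. Let $S$ index the poles in $J$ other than the smallest and the largest, so that $\gamma|S|\ge\gamma n_J-4$.

The closed disks $|z-\lambda_j|\le\eta g_j$, $1\le j\le n$, are pairwise disjoint. For $j\in S$ their real points lie in $J$, and $\sum_{j\in S}g_j\le|J|$. If each pole moves along the real axis within its disk, the order of the poles is kept, and the new $j$-th gap is at most $(1+2\eta)g_j<2g_j$.

We construct a pair with properties 1) and 2) such that
\begin{equation}\label{eq:pair}
\max_{|w|=r}\|H^0(w)-H^1(w)\|\le E_J:=500\,\epsilon\sqrt{pm}\,\db\,n^2e^{2M}\delta^{-1}\tau^{\gamma n_J-6}.
\end{equation}

\emph{Model 1.} We use the antipodal argument from the theory of widths~\cite{dhm}. For $\theta\in\R^S$ with $\|\theta\|_\infty=1$, put
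\[
F_\theta(w)=\sum_{j\in S}c_jb_j^\top\int_{\lambda_j-\eta g_j\theta_j}^{\lambda_j+\eta g_j\theta_j}\frac{d\lambda}{1-\lambda w}.
\]
Let $l=\lceil\gamma|S|\rceil-1$, and let $\Pi_l$ be the projection of Lemma~\ref{lem:proj} for the norm $\|\cdot\|_J$ and $\mu=pm$. The map $\theta\mapsto\Pi_lF_\theta$ is continuous and odd, and its range has dimension at most $pml<|S|$. By the Borsuk--Ulam theorem it vanishes at some $\theta$. For this $\theta$,
\[
\|F_\theta\|_J=\|F_\theta-\Pi_lF_\theta\|_J\le2\eta|J|\cdot2\tau^l\sqrt{pm}\,\db\sqrt{2/\delta}.
\]
Let $\Sigma_0$ and $\Sigma_1$ have the poles $\lambda_j+\eta g_j\theta_j$ and $\lambda_j-\eta g_j\theta_j$ for $j\in S$, with everything else as in $\Sigma$. Then $H^0-H^1=w(wF_\theta)'$, so \eqref{eq:len} and \eqref{eq:norms} give \eqref{eq:pair}. For some $j$, the two poles differ by $6\epsilon g_j$, while the two tolerances add up to less than $4\epsilon g_j$. This proves 2).

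\emph{Model 2.} Take $i,\xi,\zeta$ as in \eqref{eq:rank1} for the present $S$, and put $A_t=A+t\xi\zeta^\top$. Only the diagonal block indexed by $S$ changes. Let $t_*$ be the supremum of those $t$ such that, throughout $[0,t]$, each open disk $|z-\lambda_j|<\eta g_j$ with $j\in S$ contains an eigenvalue of this block. For $0\le t<t_*$, each of these disks contains exactly one eigenvalue $\lambda_j(t)$, which is real by symmetry.

We first bound $t_*$. The determinant formula for a rank one update reads
\[
\prod_{j\in S}\frac{z-\lambda_j(t)}{z-\lambda_j}=1-t\sum_{j\in S}\frac{\xi_j\zeta_j}{z-\lambda_j}.
\]
Comparing residues at $\lambda_i$ gives
\[
t\le\eta g_i\prod_{j\in S\setminus\{i\}}\Big(1+\frac{\eta g_j}{|\lambda_j-\lambda_i|}\Big).
\]
The factor with $j=i+1$ is at most $1+\eta$. For $j\ge i+2$,
\[
\frac{g_j}{\lambda_j-\lambda_i}\le\frac{\lambda_j-\lambda_{j-1}}{\lambda_j-\lambda_i}\le\log\frac{\lambda_j-\lambda_i}{\lambda_{j-1}-\lambda_i},
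\]
and these logarithms sum to at most $\log(|J|/g_i)$. The indices $j<i$ are treated in the same way. Since $2\eta<1$ and $g_i\le|J|$,
\begin{equation}\label{eq:tstar}
t_*\le\eta g_i(1+\eta)^2(|J|/g_i)^{2\eta}\le\tfrac94\,\eta|J| .
\end{equation}

By continuity, at $t_*$ each closed disk still contains one real eigenvalue. By maximality, $|\lambda_j(t_*)-\lambda_j|=3\epsilon g_j$ for some $j$. Let $\Sigma_0=\Sigma$, and let $\Sigma_1$ be a diagonal realization of $(A_{t_*},B,C)$. The two tolerances for the $j$-th pole add up to less than $3\epsilon g_j$, which proves 2).

The Sherman--Morrison formula gives
\[
H^1(w)-H^0(w)=t_*w\,C(I-wA)^{-1}\xi\,\zeta^\top(I-wA)^{-1}B\,\prod_{j\in S}\frac{1-\lambda_jw}{1-\lambda_j(t_*)w}.
\]
For $|w|=r$ we have $\big|\partial_\lambda\log|1-\lambda w|\big|\le r/(1-r|\lambda|)$. The segments from $\lambda_j$ to $\lambda_j(t_*)$ are disjoint and lie in $J$. By \eqref{eq:len}, the product therefore has modulus at most $e^M$. Together with \eqref{eq:len}, \eqref{eq:rank1} and \eqref{eq:tstar}, this proves \eqref{eq:pair} with $432$ in place of $500$. If the realization $\Sigma_1$ has a zero row in $B$ or a zero column in $C$, replace it by a sufficiently small nonzero one. Then $\Sigma_1\in\mathcal S$, and \eqref{eq:pair} still holds.

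\emph{Choice of the window.} Suppose that $Ne^\chi E_J^2\ge1$ for all windows with $\gamma n_J>6$. Since $500^2<e^{13}$, Lemma~\ref{lem:sum} with $s=1$ gives $\log^+(N\db^2\epsilon^2)\ge\Gamma_1>0$. This contradicts \eqref{eq:few}. So some such window has $Ne^\chi E_J^2<1$. For its pair, \eqref{eq:KL}, Lemma~\ref{lem:toep} and \eqref{eq:chi} give ${\rm KL}(P_0\|P_1)<1/2$ for every experiment. Pinsker's inequality yields 3).

Finally, by 2) and 3), the success probabilities of any estimator under the two systems add up to less than $3/2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stable}}
\begin{proof}
Use the single window $J=[-\rho,\rho]$ with $r=1$. By the continuity in Lemma~\ref{lem:zol}, there is $\varrho\in(\rho,1)$ with $\tau(J/\varrho)\le\tau$. The quantities in \eqref{eq:len} and the factors in \eqref{eq:norms} are then bounded in terms of $\rho$ and $\varrho$. The two constructions for Model 2 give $\|\dot H\|\le c_1\sqrt{pm}\,\db n^2\tau^\kappa$ and $\|H^0-H^1\|\le c_1\epsilon\sqrt{pm}\,\db n^2\tau^\kappa$ on $|w|=1$, with $c_1=c_1(\rho,\tau)$. Apply Lemma~\ref{lem:toep} with $r=1$ to \eqref{eq:FI} and \eqref{eq:KL}, and use Pinsker's inequality as above. This gives the claim with $c_0=c_1^{-2}$.
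\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}
Put $a=\log N$ and $Y=a+sL$. By \eqref{eq:regime}, $L\to\infty$ and $\Lb\sim L$. Since $\kappa/2\le n\le pm\kappa$, also $n\to\infty$ and $\log(pmn/\epsilon)=o(\sqrt\kappa)$.

\emph{Part (a).} Here $L^2\le LY=O(\kappa)$. If the goal is met, then $a\ge\Gamma_s$. This is trivial if $\Gamma_s\le0$, and otherwise it follows from Theorem~\ref{thm:fisher} or~\ref{thm:minimax}. Hence
\[
\pi^2\kappa/2\le\Lb\big(a+s\Lb+o(\sqrt\kappa)\big)=LY+o(\kappa),
\]
which is eventually false.

\emph{Part (b).} All claims below hold sufficiently far along the sequence.

\textbf{Step 1: parameters.} We have $\kappa\le LY\le Y^2$, so $\log(n/\epsilon)=o(Y)$. Let $q=\lceil n/N\rceil$. If $q>1$, then $a<\log n=o(Y)$, so $L\ge Y/3$. In all cases, therefore, $\log q=o(L)$. Put
\begin{gather*}
\kappa_1=\lceil\kappa\rceil+3,\qquad D=\Big\lfloor\frac K{3q\kappa_1}\Big\rfloor,\qquad T=\kappa_1D,\qquad X=\log\frac DL,\\
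Q=\Big(\frac{1+e^{-L}}{1-e^{-L}}\Big)^{\kappa_1},\qquad\beta=4\log Q+8\log\frac n\epsilon .
\end{gather*}
Then $X\sim L$. Also $\log Q\lesssim LYe^{-L}$, so $\beta=o(Y)$.

\textbf{Step 2: the poles.} We use a linearly tapered density, as in rational approximation near a singularity~\cite{tnw}. Let
\[
\overline\omega(t)=\frac{(a-\beta+2s|t|)_+}{\gamma\pi^2}.
\]
Its integral over $[-X,X]$ is at least $2X(a-\beta+sX)/(\gamma\pi^2)\sim2LY/(\gamma\pi^2)$, which exceeds $n$ by hypothesis. Let $\omega\le\overline\omega$ be the multiple of $\overline\omega\,\mathbf 1_{[-X,X]}$ with total mass $n$. Since $a-\beta+2sX\to\infty$, we have $\omega\ge\frac12\max\omega$ on $X-1\le|t|\le X$. Hence $\max\omega\le n$.

Let $t_i$ be the least number with $\int_{-\infty}^{t_i}\omega=i-\frac12$, and put
\[
\lambda_i=\tanh(t_i/2),\qquad h_i=1-\lambda_i^2\le4e^{-|t_i|}.
\]
Then $t_{i+1}-t_i\ge1/n$ and $a-\beta+2s|t_i|\ge0$. We also have $|\lambda_i|\le1-e^{-X}$ and $|\lambda_i-\lambda_j|/(1-\lambda_i\lambda_j)=\tanh(|t_i-t_j|/2)$. Consequently,
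\begin{equation}\label{eq:gap}
|\lambda_i|^D\le e^{-L},\qquad g_i\ge h_i/(6n).
\end{equation}

Let $G(t)=-\log\tanh(|t|/2)=2\sum_{k\ {\rm odd}}e^{-k|t|}/k$. Termwise integration gives $\int G=\pi^2/2$ and $\int|t|G\le\pi^2/2$. Put $\Omega_i=\int G(t_i-t)\omega(t)\,dt$. The function $\gamma\pi^2\overline\omega$ is $2s$-Lipschitz, so $\gamma\Omega_i\le(a-\beta)/2+s|t_i|+s$. By the choice of $\beta$,
\begin{equation}\label{eq:budget}
Q^2e^{\gamma\Omega_i}h_i^s\lesssim\sqrt N\,(\epsilon/n)^4 .
\end{equation}

\textbf{Step 3: filters.} Let $\mu=pm$ in Model 1 and $\mu\in\{m,p\}$ in Model 2. Let $\mathcal C_i$ be the set of $j\ne i$ with $j\equiv i\pmod\mu$. It has fewer than $n/\mu\le\kappa$ elements. Consecutive nodes in a residue class enclose $\omega$-mass $\mu$, and $G$ decreases with $|t|$. Comparing each term with the integral over the adjacent interval on the side of $t_i$ gives
\[
\sum_{j\in\mathcal C_i}G(t_i-t_j)\le\Omega_i/\mu .
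\]
With $P_j(w)=(1-(\lambda_jw)^D)/(1-\lambda_jw)$, define the polynomial
\[
F_i^\mu(w)=\Big(\frac{P_i(w)}{P_i(\lambda_i)}\Big)^3\prod_{j\in\mathcal C_i}\frac{(w-\lambda_j)P_j(w)}{(\lambda_i-\lambda_j)P_j(\lambda_i)} .
\]
It has degree less than $T$, equals $1$ at $\lambda_i$, and vanishes at $\lambda_j$ for $j\in\mathcal C_i$. On $|w|=1$ we have $|w-\lambda_j|=|1-\lambda_jw|$, so \eqref{eq:gap} gives
\begin{equation}\label{eq:point}
|F_i^\mu(w)|\le Qe^{\Omega_i/\mu}\Big(\frac{h_i}{|1-\lambda_iw|}\Big)^3 .
\end{equation}
The function $h_i/(1-\lambda_iw)$ has modulus at most $2$ on the circle and $\mathcal H^2$ norm $h_i^{1/2}$. Hence
\begin{equation}\label{eq:filt}
\|F_i^\mu\|_2\lesssim Qe^{\Omega_i/\mu}h_i^{1/2},\qquad\|(w-\lambda_i)F_i^\mu\|_2\lesssim Qe^{\Omega_i/\mu}h_i^{3/2}.
\end{equation}

Each trajectory has room for $q$ consecutive blocks of $3T$ steps. Let $R=\lfloor Nq/n\rfloor\ge Nq/(2n)$. Among the first $nR$ blocks, assign $R$ to each \emph{type} $j=1,\dots,n$. All later inputs are zero. Every block will use energy at most $1/q$, so Assumption~\ref{as:2} holds. Time is counted from the start of the current block.

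\textbf{Step 4: the experiment in Model 2.} Let $c_i$ and $b_i$ run cyclically through the standard bases of $\R^m$ and $\R^p$. Then $\Sigma\in\mathcal S$ and $\db=1$. Let $e_j$ be the standard basis of $\R^n$. The interpolation conditions give
\[
c_i^\top CF_i^m(A)=e_i^\top,\qquad F_j^p(A)Bb_j=e_j .
\]
Put $\alpha_j=1/(2\sqrt q\,\|F_j^p\|_2)$. The input sequence $U_j$ given by $u_{T-1-k}=\alpha_j(F_j^p)_kb_j$, $0\le k<T$, has norm $1/(2\sqrt q)$. It steers $\Sigma$ from $0$ to $\alpha_je_j$.

In a block of type $j$, apply $U_j$ if the block begins a trajectory. If it follows a block of type $j'$, apply $U_j-\lambda_{j'}^{3T}U_{j'}$ instead. After these $T$ steps apply zero input. The energy is at most $1/q$, and by induction the state of $\Sigma$ at time $T$ is exactly $\alpha_je_j$.

Let $\bar y_k^{\,j}$, $0\le k\le T$, be the average of $y_{T+k}$ over the blocks of type $j$. With the weights $\rho_i=e^{\Omega_i/m}h_i^{1/2}$, define
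\[
Z^0_{ij}=\frac{\rho_j}{\rho_i\alpha_j}\sum_k(F_i^m)_k\,c_i^\top\bar y_k^{\,j},\qquad
Z^1_{ij}=\frac{\rho_j}{\rho_i\alpha_j}\sum_k\big((w-\lambda_i)F_i^m\big)_k\,c_i^\top\bar y_k^{\,j}.
\]
The standard deviations of these statistics do not depend on the system that generates the data. By \eqref{eq:filt}, that of $Z_{ij}^0$ is $\lesssim\sqrt{n/N}\,Q^2e^{\gamma\Omega_j}h_j$, and the bound for $Z_{ij}^1$ has an extra factor $h_i$. By \eqref{eq:budget}, there is $\sigma\lesssim\epsilon^4n^{-7/2}$ with
\begin{equation}\label{eq:sd}
{\rm sd}(Z_{ij}^0)\le\sigma h_j^{1-s},\qquad{\rm sd}(Z_{ij}^1)\le\sigma h_ih_j^{1-s}.
\end{equation}

Now let the data come from any system $(A',B',C')$ of order $n$. Let $\mathcal O$ have rows $\rho_i^{-1}c_i^\top C'F_i^m(A')$. Let the $j$-th column of $\mathcal X$ be $\rho_j/\alpha_j$ times the average state at time $T$ in the blocks of type $j$. The outputs used are free responses, so
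\begin{equation}\label{eq:means}
\mathbb EZ^0=\mathcal O\mathcal X,\qquad\mathbb EZ^1=\mathcal OA'\mathcal X-A\mathcal O\mathcal X .
\end{equation}
At $\Sigma$ we have $\mathcal X={\rm diag}(\rho_i)=\mathcal O^{-1}$, so $\mathbb EZ^0=I$ and $\mathbb EZ^1=0$.

\textbf{Step 5: Model 2, $s=2$.} By \eqref{eq:means}, $\mathbb EZ_{ii}^1=e_i^\top\mathcal O(A'-\lambda_iI)\mathcal Xe_i$. Its derivative at $\Sigma$ in any direction $({\rm diag}(\theta),\dot B,\dot C)$ is $\theta_i$, because $(A-\lambda_iI)e_i=0$ and $e_i^\top(A-\lambda_iI)=0$. By \eqref{eq:sd}, $Z_{ii}^1$ is a linear functional of the outputs of norm at most $\sigma$. The Cauchy--Schwarz inequality and \eqref{eq:FI} give $\theta^\top\FI\theta\ge\max_i\theta_i^2/\sigma^2$. Hence $\lambda_{\min}(\FI)\ge1/(n\sigma^2)\ge\epsilon^{-2}$.

\textbf{Step 6: Model 2, $s=1$.} We use a matrix pencil, as in~\cite{hua}. The procedure returns $(\lambda_1,\dots,\lambda_n)$ if $|(Z^0-I)_{ij}|\le3n\sigma$ and $|Z_{ij}^1|\le3n\sigma h_i$ for all $i,j$. Otherwise it abstains.

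Let $\mathcal E$ be the event that all $2n^2$ statistics lie within these same margins of their means. By \eqref{eq:sd} and Chebyshev's inequality, $\mathcal E$ has probability at least $7/9$ under every system. Under $\Sigma$, the procedure returns the exact poles on $\mathcal E$.

Now let the true system be $\Sigma'\in\mathcal S$, and suppose that $\mathcal E$ occurs and the procedure does not abstain. It remains to show that the output is $\epsilon$-accurate for $\Sigma'$. The matrices $E^0=\mathbb EZ^0-I$ and $E^1=\mathbb EZ^1$ satisfy $|E_{ij}^0|\le6n\sigma$ and $|E_{ij}^1|\le6n\sigma h_i$, and we have $6n^2\sigma\le1/2$. For $0\le\vartheta\le1$, consider
\[
\Psi_\vartheta(z)=\det\big[(A-zI)(I+\vartheta E^0)+\vartheta E^1\big].
\]
This polynomial has degree exactly $n$. If $|z-\lambda_i|>12n^2\sigma h_i$ for all $i$, then all absolute row sums of $E^0+(A-zI)^{-1}E^1$ are less than $1$, so $\Psi_\vartheta(z)\ne0$. By \eqref{eq:gap}, $12n^2\sigma h_i\le72n^3\sigma g_i\le\epsilon g_i/2$.

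The roots of $\Psi_\vartheta$ thus stay in the disjoint disks $|z-\lambda_i|\le\epsilon g_i/2$. By continuity in $\vartheta$, each disk contains exactly one root. By \eqref{eq:means}, $\Psi_1(z)=\det(\mathcal O\mathcal X)\det(A'-zI)$. So the poles of $\Sigma'$ satisfy $|\lambda_i'-\lambda_i|\le\epsilon g_i/2$, and its gaps satisfy $g_i'\ge(1-\epsilon)g_i$. Hence $|\lambda_i'-\lambda_i|\le\epsilon g_i'$, and the procedure certifies $\Sigma$.

\textbf{Step 7: Model 1, $s=2$.} Let $(c_i,b_i)$ run cyclically through all $pm$ pairs of standard basis vectors. In a block of type $i$, apply $u_k=\sqrt{h_i/q}\,\lambda_i^kb_i$ for $0\le k\le T$, and zero afterwards. The energy is at most $1/q$.

Fix $\theta$. Let $\dot y_k$, $0\le k\le T+1$, be the derivative of the mean of $c_i^\top y_k$ in the direction $\theta$, counting only the inputs of the current block. Then $\dot y_0=0$, and for $0\le k\le T$,
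\[
\dot y_{k+1}-\lambda_i\dot y_k=\sqrt{h_i/q}\sum_{j\in\mathcal C_i\cup\{i\}}\theta_j\,k\lambda_j^{k-1}.
\]
Let $\Phi$ be a real polynomial with $\Phi'=F_i^{pm}$. Multiplying by $\Phi_k$ and summing gives
\[
\sqrt{h_i/q}\ \theta_i=\sum_{k=0}^T(\Phi_k-\lambda_i\Phi_{k+1})\,\dot y_{k+1}.
\]
The coefficients on the right are Fourier coefficients of $(1-\lambda_i/w)\Phi(w)$. Their Euclidean norm is therefore at most $\|(w-\lambda_i)\Phi\|_2$.

Suppose that $\lambda_i\ge0$, the other case being symmetric, and choose $\Phi(-1)=0$. For $|\psi|\le\pi$, the quantity $|1-\lambda_ie^{\mathrm i\psi}|$ is within absolute constant factors of $h_i+|\psi|$. Integrating \eqref{eq:point} along the circle from $-1$ gives
\[
|\Phi(e^{\mathrm i\psi})|\lesssim\frac{Qe^{\gamma\Omega_i}h_i^3}{(h_i+|\psi|)^2},\qquad\text{so that}\qquad\|(w-\lambda_i)\Phi\|_2\lesssim Qe^{\gamma\Omega_i}h_i^{5/2}.
\]
By \eqref{eq:budget}, the vector $(\dot y_k)$ of this block has norm $\gtrsim|\theta_i|(n/\epsilon)^4/\sqrt{qN}$. Over all $nR$ blocks together, the norm is $\gtrsim n^{7/2}\epsilon^{-4}\|\theta\|$.

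It remains to account for inputs from earlier blocks of the same trajectory. These exist only if $q>1$, that is, $N<n$. They reach the samples used above through Markov parameters of index $k\ge2T$. For these, \eqref{eq:gap} gives $\|\dot H_k\|\le K\sqrt n\,e^{-\kappa L}\|\theta\|$. Each sample involves at most $K$ inputs, and there are fewer than $nK$ samples. The total contribution thus has norm at most $nK^3e^{-\kappa L}\|\theta\|$. This is $o(1)\|\theta\|$, because $K\le\kappa e^L$ and $\log n=o(\sqrt\kappa)$. The triangle inequality and \eqref{eq:FI} give $\theta^\top\FI\theta\ge\epsilon^{-2}\|\theta\|^2$.
\end{proof}

\end{document}
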